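# A Short Proof of Universal Time Series Generation with Structured Linear CDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Berndt et al. state that maximally expressive Structured Linear Controlled Differential Equations (SLiCEs) approximate all continuous causal maps on compact sets, and hence the resulting path laws in $W_\infty$. We give a short proof with an explicit readout. Each prefix of an input is continued along a steep straight line, so that the endpoint records approximately where the prefix ended. One terminal-time approximation then serves all times at once.

The published statement needs a proviso: the class must be able to run its models alongside a clock. We show that this is necessary and sufficient, that it can fail, and that it holds for all the standard structures. The proof therefore covers every class for which the path-to-path theorem is true.

## 1 Introduction

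A class of sequence models is maximally expressive if linear functions of the final hidden state approximate every continuous function of the input path. A time series generator has a harder task, because one readout must produce the correct output at every intermediate time.

Berndt et al. [1, Theorem 1 and Corollary 2.1] pass from the first property to the second for SLiCEs. The step from pathwise to distributional approximation is a one-line coupling, so the substance lies in the step from terminal time to all times. For this they refer to the proof for dense matrices in [2, Proposition D.2], which they describe as a reduction to stopped prefixes, and assert that it carries over.

Stopping has a drawback. If the data are frozen at time $t$ while the time channel runs on, the resulting path need not determine $t$. One then faces a separate terminal-time problem for each $t$, and the solutions must be patched together. If the time channel is frozen too, the path leaves the space on which maximal expressivity is assumed. We avoid both problems by continuing the prefix along a ramp.

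**Main contributions.** **(1)** We show that in every maximally expressive class, a scalar causal target is approximated by $w^\top e^{(L-t)B}h_t$, where $h$ is a single model and $L$ is the time horizon (Theorem 1). The hypothesis is used once. There is no time grid, patching, signature or Stone–Weierstrass argument. The main theorem of [1] follows, and its whole proof is Appendix A. **(2)** We determine exactly which classes that theorem applies to (Theorem 2). They include all the structures named in [1], but not every prescribed matrix family.

### 1.1 Related work

**Expressivity of linear CDEs.** Dense models are studied in [2], and structured ones in [3, 4]. Direct proofs of approximation uniformly in time apply the Stone–Weierstrass theorem to bilinear systems [5, 6] or to signatures of stopped paths [7]. They use closure under products and a separation argument, neither of which is given for an abstract SLiCE class.

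**Linear filters with non-linear readouts.** Another route encodes the past in a bank of linear filters [8, 9, 10]. It requires particular transition matrices to be available. We make no assumption on which matrices the class contains.

**Borrowed ideas.** Continuing a prefix by a constant is standard in functional Itô calculus [11], and our ramp modifies that device. Transferring universality along a continuous embedding into path space appears in [12]. The coupling in Corollary 3 is that of [1]. We have not seen the ramp, or the readout it yields, in earlier work.

## 2 From terminal-time expressivity to time series generation

We first fix the model classes and state the pathwise results. We then turn to path laws, and close with an example that delimits the theorem.

### 2.1 Linear NCDEs and SLiCEs

After translations, the time interval is $[0,L]$ and all inputs start at $0$. Let $\mathcal X$ consist of the absolutely continuous paths $X=(X^0,\dots,X^m)$ with $X_0=0$ and $X^0_t=t$. Its $1$-variation topology comes from
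$$\|X\|=\int_0^L|\dot X_s|_1\,ds .$$
Outputs lie in $\mathcal Y(q)=C([0,L],\mathbb R^q)$, with metric $\rho_\infty(Y,Z)=\sup_t|Y_t-Z_t|$, where $|\cdot|$ is the Euclidean norm. A map $T:\mathcal X\to\mathcal Y(q)$ is *causal* if $T(X)_t$ depends only on $X|_{[0,t]}$.

**Definition 2.1 (Model and class).** A *model*, or Linear NCDE, of width $n$ is the solution map of
$$h_t(X)=h_0+\sum_{i=0}^m\int_0^tA^ih_s(X)\,dX^i_s,\qquad h_0\in\mathbb R^n,\quad A^i\in\mathbb R^{n\times n}.$$
A *class* is any set of models. A SLiCE class is obtained by confining the $A^i$ to a prescribed family. The *dense* class contains all models.

With $a=\max_i\|A^i\|_{\rm op}$, Grönwall's inequality gives
$$|h_t(X)|\le|h_0|e^{a\|X\|},\qquad |h_t(X)-h_t(Y)|\le a|h_0|e^{a(\|X\|+\|Y\|)}\|X-Y\|. \tag{1}$$
Thus every model is a continuous causal map, and its states are bounded on compact sets of inputs.

**Definition 2.2 (Maximal expressivity [3]).** A class is *maximally expressive* if, for each compact $\mathcal K\subset\mathcal X$, the functions $X\mapsto w^\top h_L(X)$ are dense in $C(\mathcal K,\mathbb R)$. Here $h$ ranges over the class and $w$ over vectors of the same width.

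**Theorem 1 (One terminal-time model serves all times).** *Let $m\ge1$ and let $\mathcal S$ be maximally expressive. Let $\mathcal K\subset\mathcal X$ be compact, $T:\mathcal X\to\mathcal Y(1)$ continuous and causal, and $\varepsilon>0$. There are a model $h\in\mathcal S$, a vector $w$ and a matrix $B$ such that*
$$\bigl|w^\top e^{(L-t)B}h_t(X)-T(X)_t\bigr|\le\varepsilon\qquad\text{for all }X\in\mathcal K,\ t\in[0,L].$$

This readout depends on $t$, and a vector target calls for one model per coordinate. A network that sees only one hidden state must be able to recover both from it.

**Definition 2.3 (Clocked class).** A class $\mathcal S$ is *clocked* if, for all $h^1,\dots,h^q\in\mathcal S$, all compact $\mathcal K$ and all $\eta>0$, there are $H\in\mathcal S$ and a continuous map $g$ between Euclidean spaces with
$$\bigl|g(H_t(X))-\bigl(t,h^1_t(X),\dots,h^q_t(X)\bigr)\bigr|\le\eta\qquad\text{on }\mathcal K\times[0,L].$$

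For example, this holds with zero error whenever the class is closed under direct sums and contains the scalar model $h_t=e^t$.

Fix a continuous non-polynomial activation function for all networks.

**Theorem 2 (Path-to-path universality).** *A maximally expressive class $\mathcal S$ has the following property if and only if it is clocked. For every $q$, every compact $\mathcal K\subset\mathcal X$, every continuous causal $T:\mathcal X\to\mathcal Y(q)$ and every $\varepsilon>0$, there are $H\in\mathcal S$ and a feed-forward network $r$ such that $z(X)_t=r(H_t(X))$ satisfies*
$$\sup_{X\in\mathcal K}\rho_\infty\bigl(z(X),T(X)\bigr)\le\varepsilon. \tag{2}$$

Appendix A proves both theorems.

### 2.2 Universal time series generation

For laws $\nu,\nu'$ on $\mathcal Y(q)$, the distance $W_\infty(\nu,\nu')$ is the infimum, over their couplings, of the essential supremum of $\rho_\infty$.

**Corollary 3 (Universal causal generation).** *Let $\mathcal S$ be maximally expressive and clocked, and let $\mathcal K,T,\varepsilon,z$ be as in Theorem 2. Every Borel probability measure $\mu$ with $\mu(\mathcal K)=1$ satisfies*
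$$W_\infty(z_\#\mu,T_\#\mu)\le\varepsilon .$$

In the terminology of [1], the class is a universal causal time series generator. Besides dense matrices, [1] applies this to four structures, defined as follows [3].

- **Block-diagonal:** the largest block size tends to infinity with the width.
- **Diagonal-plus-low-rank:** the permitted rank tends to infinity with the width.
- **Walsh–Hadamard:** $A^i=\mathsf H D^i$, with $\mathsf H$ the Sylvester–Hadamard matrix and $D^i$ diagonal. Any normalisation of $\mathsf H$ is absorbed in $D^i$.
- **Sparse:** at width $N$, each entry is allowed to be non-zero independently with probability $p_N$, where $Np_N\to\infty$.

**Proposition 4 (Standard structures).** *The dense class and these four classes are clocked and maximally expressive, almost surely in the sparse case. Hence (2) and Corollary 3 hold for them with no further assumption.*

Their maximal expressivity is known [2, 3, 4]. Appendix C obtains it together with the clock, so we do not rely on those results.

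### 2.3 Example: a class without a clock

Theorem 1 of [1] is stated for any maximally expressive SLiCE class. If this means the structures above, Proposition 4 gives it in full. If it means an arbitrary prescribed matrix family, it is false without Definition 2.3.

**Proposition 5.** *Let $\mathcal P$ be the class of models in which every $A^i$ belongs to $\{A:e^{LA}=I\}$. Then $\mathcal P$ is maximally expressive. However, for $X^*_t=(t,0,\dots,0)$ and $T(X)_t=t$, every output $z(X)_t=r(h_t(X))$ with $h\in\mathcal P$ and $r$ continuous satisfies*
$$W_\infty(z_\#\delta_{X^*},T_\#\delta_{X^*})=\rho_\infty\bigl(z(X^*),T(X^*)\bigr)\ge L/2 .$$

Terminal-time expressivity only compares inputs of equal duration, so it does not force the state to distinguish time $0$ from time $L$. Appendix B has the details.

## 3 Conclusion

A ramp writes the current time into the endpoint of a path, and a linear model responds to the ramp by a matrix exponential. These two facts reduce causal approximation to one terminal-time problem per output coordinate. The only further requirement is that the class can run the resulting models alongside a clock.

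### 3.1 Limitations and future work

Like the theorem of [1], our results give no rates. The ramp becomes steeper as $\varepsilon$ decreases, so the readout may be badly conditioned. Quantitative versions for specific structures would be of interest.

## Appendix A. Proof of universality

This appendix is independent of the other two. Its only cited ingredient is the classical theorem of [13]: for a continuous non-polynomial activation, networks with one hidden layer and biases are dense in $C(Q,\mathbb R^q)$ for every compact $Q\subset\mathbb R^N$.

### A.1 Proof of Theorem 1

The map $(X,t)\mapsto T(X)_t$ is continuous, hence uniformly continuous on $\mathcal K\times[0,L]$. Choose $\delta,C>0$ such that, for all $X\in\mathcal K$ and $s,t\in[0,L]$ with $|s-t|\le\delta$,
$$|T(X)_s-T(X)_t|\le\varepsilon/2\qquad\text{and}\qquad|X^1_t|\le C .$$

**The ramp.** Put $M=2C/\delta$ and $v=(1,M,0,\dots,0)$. Let $E(X,t)\in\mathcal X$ follow $X$ until time $t$ and then move with velocity $v$:
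$$E(X,t)_s=X_{\min(s,t)}+(s-t)_+\,v .$$
The map $E$ is continuous, because
$$\|E(X,t)-E(Y,u)\|\le\|X-Y\|+\Bigl|\int_t^u|\dot Y_s-v|_1\,ds\Bigr| .$$
So $\mathcal K'=E(\mathcal K\times[0,L])$ is compact.

**The terminal-time target.** Let $[x]$ denote the point of $[0,L]$ nearest to $x\in\mathbb R$. Define continuous functions on $\mathcal X$ by
$$\tau(Y)=\Bigl[L-\frac{Y^1_L+C}{M}\Bigr],\qquad F(Y)=T(Y)_{\tau(Y)} .$$
Let $Y=E(X,t)$ with $X\in\mathcal K$. Then $Y^1_L=X^1_t+M(L-t)$, so
$$\tau(Y)=\Bigl[t-\frac{X^1_t+C}{M}\Bigr],\qquad\text{and hence}\qquad t-\delta\le\tau(Y)\le t .$$
Since $Y=X$ on $[0,t]$, causality gives $F(Y)=T(X)_{\tau(Y)}$. Therefore
$$|F(E(X,t))-T(X)_t|\le\varepsilon/2. \tag{3}$$

**The readout.** By maximal expressivity, choose $h\in\mathcal S$ and $w$ with
$$|w^\top h_L(Y)-F(Y)|\le\varepsilon/2\qquad\text{for all }Y\in\mathcal K'. \tag{4}$$
Along the ramp, the state solves $\dot h=Bh$ with $B=A^0+MA^1$. Thus
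$$h_L(E(X,t))=e^{(L-t)B}h_t(X).$$
Substituting this into (4) and using (3) proves the theorem. ∎

### A.2 Proof of Theorem 2

Suppose that $\mathcal S$ is clocked. Apply Theorem 1 to each coordinate of $T$ with tolerance $\varepsilon/(3q)$, obtaining $h^j,w_j,B_j$. Set
$$U_t(X)=\bigl(t,h^1_t(X),\dots,h^q_t(X)\bigr),\qquad R(t,u^1,\dots,u^q)=\bigl(w_j^\top e^{(L-t)B_j}u^j\bigr)_{j=1}^q .$$
Then $R$ is continuous on the whole Euclidean space, and $|R(U_t(X))-T(X)_t|\le\varepsilon/3$ on $\mathcal K\times[0,L]$. If $m=0$, then $\mathcal X$ is a single path $X$, and the same holds with arbitrary $h^j$ and $R(t,u)=T(X)_{[t]}$.

By (1), $U$ is bounded on $\mathcal K\times[0,L]$, and $R$ is uniformly continuous on bounded sets. Definition 2.3 with small enough $\eta$ therefore gives $H$ and $g$ with
$$|R(g(H_t(X)))-R(U_t(X))|\le\varepsilon/3\qquad\text{on }\mathcal K\times[0,L].$$
By (1) again, these states $H_t(X)$ lie in a closed ball. Choose a network $r$ within $\varepsilon/3$ of $R\circ g$ on that ball. Adding the three errors gives (2).

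Conversely, for any $h^1,\dots,h^q\in\mathcal S$, the map $U$ is continuous and causal. Applying (2) with $T=U$ and $\varepsilon=\eta$ gives Definition 2.3 with $g=r$. ∎

### A.3 Proof of Corollary 3

The map $z$ is continuous, by (1) and the uniform continuity of $r$ on bounded sets. So $(z,T)_\#\mu$ is a coupling of $z_\#\mu$ and $T_\#\mu$. Under this coupling, $\rho_\infty\le\varepsilon$ almost surely by (2). ∎

## Appendix B. Proof of the example without a clock

**Lower bound.** For $h\in\mathcal P$ we have $h_L(X^*)=e^{LA^0}h_0=h_0$. The output is therefore the same at times $0$ and $L$, while the target values differ by $L$. One of the two errors is at least $L/2$.

**Maximal expressivity.** We use the classical algebra argument of [5, 6]. Allow complex $A^i,h_0,w$, still with $e^{LA^i}=I$, and let $\mathcal A$ be the set of functions $X\mapsto w^\top h_L(X)$.

This set contains the constants and is closed under scalar multiples and conjugation. It is closed under sums, by taking direct sums of models. It is closed under products, because $h\otimes\tilde h$ is a model with matrices $A^i\otimes I+I\otimes\tilde A^i$, and
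$$e^{L(A^i\otimes I+I\otimes\tilde A^i)}=e^{LA^i}\otimes e^{L\tilde A^i}=I .$$

To separate paths, put $\lambda=2\pi\sqrt{-1}/L$. For a channel $j\ge1$ and an integer $k\ne0$, take
$$A^0=\begin{pmatrix}k\lambda&0\\1&0\end{pmatrix},\qquad A^j=\begin{pmatrix}\lambda&0\\0&0\end{pmatrix},\qquad h_0=\begin{pmatrix}1\\0\end{pmatrix},$$
with all other matrices zero. These matrices are diagonalisable with eigenvalues in $\lambda\mathbb Z$, so they are admissible. The second coordinate of $h_L(X)$ is
$$\int_0^Le^{k\lambda t}e^{\lambda X^j_t}\,dt .$$
Suppose these numbers agree for $X$ and $Y$, for all $j$ and $k\neq0$. By uniqueness of Fourier coefficients, $e^{\lambda X^j}-e^{\lambda Y^j}$ is constant, and it vanishes at $t=0$. Hence $X^j-Y^j$ takes values in $L\mathbb Z$. It is continuous and starts at $0$, so $X=Y$.

By the Stone–Weierstrass theorem, a unital, conjugation-closed, point-separating subalgebra of $C(\mathcal K,\mathbb C)$ is dense when $\mathcal K$ is compact. This applies to $\mathcal A$. Identifying $\mathbb C^n$ with $\mathbb R^{2n}$ preserves $e^{LA^i}=I$, so the real part of each member of $\mathcal A$ is a linear readout of a model in $\mathcal P$. ∎

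## Appendix C. Proof for the standard structures

The dense class contains $\mathcal P$, so it is maximally expressive. It is clocked because $(1,t,h^1_t,\dots,h^q_t)$ is the state of a dense model.

Both properties pass to any class in which every dense model $h$ can be approximated, uniformly on each $\mathcal K\times[0,L]$, by linear images of states. We check this for each structure. Let $h$ have width $n$ and matrices $A^i$.

**Block-diagonal and diagonal-plus-low-rank.** Pad the $A^i$ with zeros. At large width they fit inside one block, and their rank is within the permitted bound.

**Walsh–Hadamard.** The path $y=(h,0)\in\mathbb R^{2n}$ is a model with matrices $JS^i$, where
$$J=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad S^i=\begin{pmatrix}0&(A^i)^\top\\A^i&0\end{pmatrix}.$$
Let $V$ be the injective matrix with rows $(e_a+e_b)^\top$, $1\le a\le b\le2n$. The matrices $(e_a+e_b)(e_a+e_b)^\top$ span the symmetric matrices, so $S^i=V^\top D^iV$ with $D^i$ diagonal. Hence $u=Vy$ is a model with matrices $GD^i$, where $G=VJV^\top$ is symmetric with entries in $\{0,\dots,4\}$.

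Define a symmetric sign matrix $\Sigma$, indexed by pairs $(\alpha,k)$ with $\alpha$ an index of $G$ and $0\le k\le7$, by
$$\Sigma_{(\alpha,k),(\beta,l)}=\begin{cases}+1&\text{if }(k+l\bmod 8)<4+G_{\alpha\beta},\\-1&\text{otherwise.}\end{cases}$$
Each row of its $(\alpha,\beta)$ block sums to $2G_{\alpha\beta}$. Repeating each coordinate of $u$ eight times therefore gives a model with matrices $\Sigma\,(\tfrac12D^i\otimes I_8)$, of which $h$ is a linear image.

It remains to find $\Sigma$ inside $\mathsf H$. The entries of $\mathsf H$ are $(-1)^{|x\cap x'|}$, indexed by subsets $x,x'$ of a finite set. Build a set $x_b$ for each index $b$ of $\Sigma$ as follows. For each unordered pair $b\ne c$ with $\Sigma_{bc}=-1$, put one new element in both $x_b$ and $x_c$. Then add one or two private elements to each $x_b$, so that $(-1)^{|x_b|}=\Sigma_{bb}$.

These distinct sets exhibit $\Sigma$ as a principal submatrix of $\mathsf H$. Extend the diagonal matrices and the initial state by zeros. The coordinates $x_b$ then reproduce the preceding model exactly.

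**Sparse.** Define the usual iterated integrals [14] by $Z^\emptyset=1$ and $Z^{Ii}_t=\int_0^tZ^I_s\,dX^i_s$, for words $I$ in $\{0,\dots,m\}$. Picard iteration gives
$$h_t=\sum_{k\ge0}\ \sum_{i_1,\dots,i_k}A^{i_k}\cdots A^{i_1}h_0\,Z_t^{i_1\cdots i_k}.$$
The $k$th term has norm at most $|h_0|(a\|X\|)^k/k!$, with $a$ as in (1). It therefore suffices to realise, for each $k$, the finitely many $Z^I$ with $|I|\le k$. Let $W$ be their number.

At width $N\ge W$, reserve disjoint pools of $\lfloor N/W\rfloor$ coordinates, one pool per word. Place the empty word at a coordinate in its pool. Initialise that coordinate to $1$ and all others to $0$. Once $I$ is placed at coordinate $b$, place $Ii$ at a coordinate $c$ in its own pool for which entry $(c,b)$ of $A^i$ is allowed, and set that entry to $1$. Set all remaining entries to $0$.

If every step succeeds, the chosen coordinates equal the $Z^I$. Each step inspects new rows, so the probability of failure is at most
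$$W(1-p_N)^{\lfloor N/W\rfloor}\longrightarrow0\qquad(N\to\infty).$$
Thus, almost surely, for every $k$ some width succeeds. ∎
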